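# On the Maximization of a Rank-Two Quasiconvex Function over the Closed Sets of a Graph with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a quasiconvex function of two linear forms over the closed sets of a directed graph with $n$ vertices. For arbitrary rational coefficients, an exact global solution is obtained from $n^{O(\log n)}$ linear problems if the graph is planar, and from $n^{O(\log^2 n)}$ linear problems if it excludes a fixed minor. We derive this by proving the same bounds for the number of breakpoints of a minimum cut whose capacities are nonnegative affine functions of one parameter. The source and the sink may be joined to all vertices of the graph, and no monotonicity is assumed. The planar bound on breakpoints is sharp up to the constant in the exponent.

## 1 Introduction

Let $G$ be a directed graph with $n\ge 2$ vertices, and let

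$$D=\{x\in\{0,1\}^n \mid x_u\le x_v \text{ for every arc } (u,v)\}$$

be the family of its closed sets. We study the problem

$$f(x)=\varphi(\langle a,x\rangle,\langle b,x\rangle)\longrightarrow\max,\quad x\in D, \tag{1.1}$$

where $\varphi:R^2\to R$ is quasiconvex, together with the parametric problem

$$\sum_v c_v(\lambda)x_v+\sum_{(u,v)}c_{uv}(\lambda)\max\{x_u-x_v,0\}\longrightarrow\min,\quad x\in\{0,1\}^n. \tag{1.2}$$

The coefficients in (1.2) are affine in a real parameter $\lambda$, and $c_{uv}(\lambda)\ge0$ on the parameter interval. Thus (1.2) is the minimum cut problem in a network obtained by joining a source and a sink to $G$ in an arbitrary way. On planar grids it is a basic model of image segmentation [14]. Planarity, genus and minors always refer to the underlying simple graph of $G$.

Enkhbat and Ibaraki [5], following Strekalovsky [22], expressed global optimality in quasiconvex maximization through linear problems over the feasible set, one for each point of a level surface. They called a compact set *simple* if these problems are easy. Our set $D$ is simple, since a linear problem over it is one minimum cut computation [20]. Their approach leaves open how many linear problems an exact solution requires. Simplicity alone does not make this task easy, because minimizing a product of two linear functions over a polytope is NP-hard [16]. Approximation schemes are known for several objectives of low rank [10, 13], and exact methods for sets with few edge directions [19]. The polytope $conv\,D$ can have exponentially many edge directions even when $G$ is a star.

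For problem (1.1) the question reduces to counting the breakpoints of the optimal value of (1.2); see [12, 18] for the general background. When the parameter acts monotonically and only on the arcs at the source and the sink, there are at most $n$ breakpoints [9]. Without this assumption there can be exponentially many, as was shown by Carstensen [2]; see also Mulmuley [17].

If the whole network is planar, *including the source and the sink*, cuts correspond to cycles of the dual graph, and Gusfield's bound $n^{O(\log n)}$ for shortest paths [11] applies. Gajjar and Radhakrishnan [8] gave a matching lower bound. This reduction is lost when every vertex has its own coefficient $c_v(\lambda)$. Recursion on separators [1] then gives $2^{O(\sqrt n)}$, and we know of no better published bound, even for grids.

We prove that the number of breakpoints of (1.2) is

- $n^{O(g+\log n)}$ if $G$ has Euler genus $g$, and in particular $n^{O(\log n)}$ if $G$ is planar;
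- $n^{O(\log^2 n)}$ if $G$ excludes a fixed graph $H$ as a minor, with a constant depending on $H$.

Together with Carstensen's example, this shows that a minor-closed class of graphs admits a quasipolynomial bound if and only if it is not the class of all graphs.

The proof halves the description of an optimal solution in each of $\log n$ rounds, as Gusfield's does for paths. Since a portion of a cut is not determined by its two ends, we enclose it in a region with a short description. We then use submodularity to carry information about that region from one parameter value to another. The comparison principle involved goes back to Topkis [23] and is familiar from tests for partial optimality [15]. We also use the tree-cotree decomposition [6], a tree partition in the manner of Frederickson [7], and the structure theorem of Robertson and Seymour [3, 21].

Section 2 treats problem (1.2). Section 3 gives a finite global maximality condition, examples and an exact algorithm for problem (1.1).

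## 2 PARAMETRIC MINIMIZATION PROBLEM

### 2.1 Definitions and a Comparison Lemma

We identify a 0-1 vector with the set $X$ of variables equal to 1.

**Definition 2.1** A set function $h$ is *submodular* if $h(X)+h(X')\ge h(X\cap X')+h(X\cup X')$ for all $X,X'$. A *parametric energy* on a real interval is a finite sum $E_\lambda(X)$ of terms, each of which is affine in $\lambda$ and submodular in $X$ for every $\lambda$ in the interval. We denote by $p(E)$ the number of linear pieces of $\lambda\mapsto\min_X E_\lambda(X)$ on this interval.

The objective of (1.2) is a parametric energy whose terms depend on single vertices and single edges of $G$. We call such an energy *pairwise on $G$*.

By a *triangulation* we mean a loopless graph, possibly with parallel edges, embedded in a closed connected surface so that every face is a disc bounded by a triangle.

**Definition 2.2** Let $\alpha\ge0$ be an integer. An *$\alpha$-diagram* consists of

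a) a triangulation $\Delta$ with vertex set $V$;

b) a set $O\subset V$ of at most $\alpha$ vertices, called *poles*;

c) a set $W$ of further variables and, for each $w\in W$, a nonempty set $J(w)$ of consecutive triangles around one pole, such that each triangle belongs to at most $\alpha$ of the sets $J(w)$.

The *bag* of a triangle $t$ consists of its three vertices and all $w$ with $t\in J(w)$. An energy in the variables $V\cup W$ *lives on the diagram* if each term depends only on the variables of one bag and no term depends on a pole.

For planar graphs and graphs of bounded genus only the case $\alpha=0$ is needed, in which $O$ and $W$ are empty.

Until the end of the proof of Theorem 2.1, we fix an $\alpha$-diagram and an energy living on it. Let $g$ be the Euler genus of the surface, and let $N$ be the total number of vertices, edges and triangles of $\Delta$. Constants in $O(\cdot)$ depend only on $\alpha$.

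Form a finite set $\Lambda$ by taking one interior point from each linear piece. Minimizers at different points of $\Lambda$ are different. Add $\varepsilon|X|-|X\cap O|$ to the energy, with a small $\varepsilon>0$. A submodular function has a unique smallest minimizer, so the new energy has a unique minimizer $X(\lambda)$ for each $\lambda\in\Lambda$. These sets are distinct and contain $O$. We keep the notation $E_\lambda$, and our task is to bound $|\Lambda|$.

A *block* is a nonempty set $\Gamma$ of consecutive elements of $\Lambda$. Put

$$X^o(\Gamma)=\bigcap_{\lambda\in\Gamma}X(\lambda),\qquad S(\Gamma)=\bigcup_{\lambda\in\Gamma}X(\lambda)\setminus X^o(\Gamma).$$

Thus $S(\Gamma)$ consists of the variables that are not constant on $\Gamma$.

**Lemma 2.1** Let $\Gamma$ be a block, let $S=S(\Gamma)$, and let $Q,Z$ be disjoint sets of variables. There is a real interval $I(Q,Z)$, possibly empty, with the following properties for all $\lambda,\mu\in\Gamma$.

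a) Suppose that $X(\lambda)\cap S$ misses $Q\cup Z$, and that $X(\lambda)$ contains every variable of $S\setminus(Q\cup Z)$ which shares a bag with a variable of $Q$. Then $\lambda\in I(Q,Z)$.

b) If $\mu\in I(Q,Z)$ and $X(\mu)\cap S$ misses $Z$, then $X(\mu)\cap S$ misses $Q$.

There is also an interval $I^*(Q,Z)$ with the same properties for the complements of $X(\lambda)$ and $X(\mu)$.

**Proof.** Put $\xi=X^o(\Gamma)\cup(S\setminus(Q\cup Z))$, and let $I(Q,Z)$ be the set of all $\lambda$ such that

$$E_\lambda(\xi\cup K)>E_\lambda(\xi)\quad\text{for every nonempty } K\subset Q\cap S. \tag{2.1}$$

These inequalities are linear in $\lambda$, so they define an interval, however many of them there are.

Under the assumptions of a), the sets $X(\lambda)$ and $\xi$ agree on every bag that meets $Q$. Adding $K$ to either of them therefore changes the energy by the same amount. This amount is positive because $X(\lambda)$ is the unique minimizer.

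For b), suppose that $K=X(\mu)\cap S\cap Q$ is nonempty. We have $X(\mu)\setminus K\subset\xi$ and $K\cap\xi=\emptyset$. Submodularity and (2.1) give

$$E_\mu(X(\mu))-E_\mu(X(\mu)\setminus K)\ge E_\mu(\xi\cup K)-E_\mu(\xi)>0,$$

which contradicts optimality. The last assertion follows by complementing all variables, which preserves submodularity. ■

To *split* a block by $m$ intervals means to divide it into at most $2m+1$ blocks, each of which lies inside or outside each of these intervals.

### 2.2 Preliminary Results on Frames

We identify each edge of $\Delta$ with the edge of the dual graph that joins its two triangles. Triangles, viewed as vertices of the dual graph, are called *nodes*.

Let $Y\subset V$. A *cut edge* of $Y$ is an edge with exactly one end in $Y$. Every triangle has zero or two cut edges, so the cut edges form disjoint cycles of the dual graph, called *contours*. The components of $\Delta[Y]$ are the *inner regions* of $Y$, and those of $\Delta-Y$ are its *outer regions*. Each contour runs between one inner and one outer region. A region is *remote* if it contains no vertex of a triangle at a pole.

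Suppose that there are $k_1$ inner regions, $k_0$ outer regions and $c$ contours. Cutting the surface along the contours gives $k_0+k_1$ connected surfaces with $2c$ boundary circles in total. A connected surface with $j$ boundary circles has Euler characteristic at most $2-j$. Hence

$$c\le k_0+k_1+g/2. \tag{2.2}$$

We now remove from the boundary of $X(\lambda)$ certain parts that carry no information within a block.

**Definition 2.3** Let $\lambda\in\Gamma$ and $S=S(\Gamma)$. Let $Y_0$ be the union of those components of $\Delta[X(\lambda)\cap V]$ which meet $S\cup O$. A *hole* is a remote outer region of $Y_0$ that misses $S$ and has exactly one contour. Let $Y$ be the union of $Y_0$ and all holes.

The variables in $Y\cup(X(\lambda)\cap W)$ are called *on*, and the others *off*. The *frame* of $\lambda$ in $\Gamma$ is the subgraph of the dual graph formed by the cut edges of $Y$ and all edges at poles. Each node of the frame is labelled with the set of variables in its bag that are off.

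**Lemma 2.2** The following statements hold.

a) All poles are on. A variable of $S$ is on if and only if it belongs to $X(\lambda)$.

b) A vertex of $Y$ that lies on a triangle of the frame belongs to $Y_0$.

c) If $\Gamma'\subset\Gamma$ is a block containing $\lambda$, then the frame of $\lambda$ in $\Gamma'$ is a union of components of its frame in $\Gamma$, with the same labels.

**Proof.** Statement a) follows from the definition. A triangle containing a vertex of a hole has all its vertices in $Y$ and contains no pole, so it is not in the frame. This gives b).

For c), let $Y_0'$ and $Y'$ be the sets defined by $\Gamma'$. Since $S(\Gamma')\subset S(\Gamma)$, the set $Y_0'$ is a union of inner regions of $Y_0$. If a contour of $Y_0'$ bounds a hole of $Y_0$, that region is also a hole of $Y_0'$. Therefore every contour of $Y'$ is a contour of $Y$, with the same inner side.

A vertex of a triangle at a pole is on, for either block, exactly when it lies in $X(\lambda)$. So the labels of these triangles, and the contours through them, are the same for both blocks. Every other contour is a component of the frame by itself. ■

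A *fragment* is a connected subgraph of a frame, with at least one edge, together with its labels. Put

$$\beta=12\alpha+9,\qquad L=144\alpha+120,$$

$$N_0=4^{\alpha+3}N+2^{2\alpha\beta}N(N^2+1)^6(N+1)^\beta. \tag{2.3}$$

Note that $N_0=N^{O(1)}$.

**Definition 2.4** A block $\Gamma$ is a *$\psi$-block* if there is a list of at most $N_0$ labelled subgraphs of the dual graph such that, for every $\lambda\in\Gamma$, the edges of the frame of $\lambda$ in $\Gamma$ can be partitioned into at most $\psi$ fragments from the list.

The whole set $\Lambda$ is an $N$-block, since there are at most $4^{\alpha+3}N$ labelled single edges. By Lemma 2.2 c), every block contained in a $\psi$-block is a $\psi$-block.

**Lemma 2.3** A $\psi$-block $\Gamma$ can be divided into $N^{O(1)}$ blocks $\Gamma'$ with the following property. For every $\lambda\in\Gamma'$, the set $Y'$ defined by $\Gamma'$ has at most $2\psi/L+\alpha$ inner regions, and the frame of $\lambda$ in $\Gamma'$ has at most $6\psi/L+3\alpha+g$ components.

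**Proof.** Consider all sets $Q\subset V$ whose cut edges are exactly the edges of at most $L$ members of the list. Since $\Delta$ is connected, a set is determined by its cut edges up to complementation. Hence there are at most $2(N_0+1)^L$ such sets. Split $\Gamma$ by all the intervals $I(Q,\emptyset)$ and $I^*(Q,\emptyset)$.

Let $\Gamma'$ be one of the resulting blocks and let $\lambda\in\Gamma'$. Write $S=S(\Gamma)$ and $S'=S(\Gamma')$, and let $Y$ be the set defined by $\lambda$ and $\Gamma$.

Take a remote region $Q$ of $Y$. Its contours are components of the frame. Suppose that they consist of at most $L$ fragments, so that $Q$ is one of the sets considered above. The only variables outside $Q$ that share a bag with it are its neighbours in $\Delta$. If $Q$ is outer, Lemmas 2.2 a) and 2.1 a) give $\lambda\in I(Q,\emptyset)$. This interval then contains $\Gamma'$, and Lemma 2.1 b) shows that $Q$ misses $S'$. If $Q$ is inner, the same conclusion follows from $I^*(Q,\emptyset)$.

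Each fragment lies on the contours of at most two remote regions. Consequently, at most $2\psi/L$ remote regions of $Y$ meet $S'$. Every cut edge of $Y'$ is a cut edge of $Y$, so the regions of $Y'$ are unions of regions of $Y$. Thus the number $k$ of remote regions of $Y'$ that meet $S'$ satisfies $k\le 2\psi/L$.

An inner region of $Y'$ that contains no pole is remote and meets $S'$. Hence $Y'$ has $k_1\le k+\alpha$ inner regions.

It remains to count the components of the new frame. At most $\alpha$ of them contain an edge at a pole, and each of the others is a contour. By (2.2), the outer regions with at least two contours have at most $2k_1+g$ contours altogether. If an outer region has only one contour, and this contour has no edge at a pole, then the region is remote. It meets $S'$, because it is not a hole. The total is therefore at most

$$\alpha+(2k_1+g)+k\le 3k+3\alpha+g.\qquad ■$$

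The *cycle rank* of a graph is the least number of edges whose removal leaves a forest.

**Lemma 2.4** Let $M$ be a graph with maximum degree at most 3 and cycle rank at most $\rho$. Suppose that at most $\psi$ marks are placed on its nodes, at most three on each. Then there is a set $C$ of at most $3(\rho+\psi/L)$ edges such that each component of $M-C$ contains at most $3L$ marks and at most three ends of edges of $C$.

**Proof.** First remove at most $\rho$ edges to obtain a forest.

A tree of this forest with more than $3L$ marks has an edge with at least $L$ marks on each side. Otherwise, direct each edge away from a side with fewer than $L$ marks. A node with no outgoing edge then shows that the tree has at most $3(L-1)+3$ marks. Remove such edges as long as a tree with more than $3L$ marks remains. This removes at most $\psi/L$ edges.

In the same way, a tree containing at least four ends of removed edges has an edge with at least two of these ends on each side. Here we use the fact that every node has degree at most 3 in $M$. Remove such edges repeatedly, counting their ends as well. If a tree with $e\ge4$ ends is eventually divided into $s$ trees, each of them has three ends. Thus $e+2(s-1)=3s$, and so $s<e$. The last stage therefore removes at most $2(\rho+\psi/L)$ edges. ■

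### 2.3 Halving the Number of Fragments

The next lemma is the main step. The number of fragments is roughly halved, while the bound $N_0$ on the length of the list stays the same.

**Lemma 2.5** There is a constant $c_1=c_1(\alpha)$ such that every $\psi$-block can be divided into $N^{O(1)}$ blocks, each of which is a $(\psi/2+c_1(g+1))$-block.

**Proof.** Apply Lemma 2.3, and let $\Gamma$ be one of the resulting $\psi$-blocks. Until the last paragraph, the sets $S,Y_0,Y$ and all frames refer to this $\Gamma$. We call the given fragments *old*. Fix a spanning tree $T$ of $\Delta$, the same for all parameter values.

*Step 1. Cells and barriers.* Take $\lambda\in\Gamma$ with a nonempty frame. Then $Y\ne\emptyset$. Root $T$ at a vertex of $Y$, and form a rooted spanning forest $F$ as follows. Each vertex outside $Y$ keeps the edge to its parent in $T$, and each inner region receives an arbitrary rooted spanning tree.

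If there are $k_1$ inner regions, then $F$ has $k_1$ trees. The path in $F$ from a vertex to its root begins with a possibly empty path of $T$ outside $Y$, and afterwards stays in $Y$. It contains at most $1+2\alpha$ edges of the frame.

Let $M$ be the dual graph with the edges of $F$ deleted. It is connected, because a forest does not separate the surface. By Euler's formula its cycle rank is $k_1+g-1$. Place a mark on one node of each old fragment and apply Lemma 2.4. We obtain a set $C$ with

$$|C|\le 9\psi/L+3\alpha+3g. \tag{2.4}$$

Call the components of $M-C$ *cells*. The *chords* of a cell are the at most three edges of $C$ incident with it. Its *barrier* consists of its chords and of the edges on the paths in $F$ from their endpoints in $\Delta$ to the roots. There are at most six such paths.

Every edge with exactly one of its triangles in a cell belongs to the barrier of that cell. Indeed, these edges form a subgraph of $\Delta$ with all degrees even, and those outside $F$ are chords. Suppose that the subgraph contains the edge of $F$ from $v$ to its parent. By parity it contains a second edge leaving the set formed by $v$ and its descendants. This edge is not in $F$, so it is a chord. The path from one of its endpoints to the root uses the edge from $v$ to its parent, as required.

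The frame edges in the barrier are the *gates* of the cell. A cell has at most $3+6(1+2\alpha)=\beta$ gates, and the total number of edges that are gates of some cell is at most $(3+4\alpha)|C|$.

*Step 2. New fragments.* For each cell, take the frame edges that have both nodes in the cell and are not among its gates. The components of the graph they form are the *principal fragments* of the cell. Every remaining frame edge is a gate of some cell, and we make it a fragment by itself.

Deleting an edge increases the number of components by at most one. By Lemma 2.3 and (2.4), the number of new fragments is therefore at most

$$6\psi/L+3\alpha+g+2(3+4\alpha)|C|\le\psi/2+c_1(g+1). \tag{2.5}$$

For a cell, let $Z$ consist of

- the vertices outside $Y$ on its at most six paths;
- the variables of $W$ that are off and lie in the bag of a triangle incident with one of its gates.

All variables of $Z$ are off. The *type* of the cell, and of its principal fragments, is the pair formed by $Z$ and the set of gates. A path of $T$ is determined by its ends. Hence the number of possible types, over all parameter values, is at most

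$$2^{2\alpha\beta}(N^2+1)^6(N+1)^\beta. \tag{2.6}$$

*Step 3. An interval for each principal fragment.* Let $P$ be a principal fragment of a cell. Call an edge *open* if it is not in the barrier of the cell and does not have both endpoints in $Y\setminus O$. Let $\mathcal K$ be the set of triangles that can be reached from a node of $P$ by crossing open edges. By Step 1, $\mathcal K$ is contained in the cell. Every frame edge other than a gate of the cell is open, so $\mathcal K$ contains all nodes of $P$.

Let $Q$ be the set of variables that are off, lie in a bag of a triangle of $\mathcal K$, and are not in $Z$. We claim that

$$\text{every triangle whose bag meets } Q \text{ belongs to } \mathcal K. \tag{2.7}$$

If $v\in Q\cap V$, then $v\notin Y\cup Z$, so all edges at $v$ are open. If $w\in Q\cap W$, then consecutive triangles of $J(w)$ share an edge at a pole. This edge is not a gate of the cell, since $w\notin Z$, and so it is open. This proves (2.7).

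It follows that every variable sharing a bag with $Q$ is on or belongs to $Q\cup Z$. By Lemmas 2.2 a) and 2.1 a),

$$\lambda\in I(Q,Z). \tag{2.8}$$

*Step 4. The number of intervals.* We show that only $N^{O(1)}$ pairs $(Q,Z)$ occur as $\lambda$ ranges over $\Gamma$.

An old fragment with a node in $\mathcal K$ either contains a gate of the cell or lies entirely in $\mathcal K$. In the second case its mark is in the cell. Hence at most $\beta+3L$ old fragments meet $\mathcal K$.

Every triangle of $\mathcal K$ has a pole or a vertex outside $Y$. It is therefore either a node of one of these old fragments, which records its label, or a triangle with no vertex in $Y$, whose bag consists of three vertices that are off. Moreover, a barrier edge that does not have both endpoints in $Y\setminus O$ is a chord, a gate, or an edge of one of the six paths of $T$.

Thus the search defining $\mathcal K$, and then the set $Q$, can be reproduced from a starting triangle, the type, the chords, the six paths of $T$, and at most $\beta+3L$ members of the old list. There are $N^{O(1)}$ choices of these data.

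Split $\Gamma$ by all the intervals $I(Q,Z)$ that occur, and let $\Gamma'$ be one of the resulting blocks.

*Step 5. A principal fragment is determined by its type and one node.* Let $P$ and $P'$ be principal fragments at $\lambda\in\Gamma'$ and $\mu\in\Gamma'$, respectively. Suppose that they have the same type and a common node $t$. We first show that they give $t$ the same label.

Let $Q$ be the set constructed for $P$. By (2.8) and the choice of $\Gamma'$, we have $\mu\in I(Q,Z)$. The variables of $Z$ are off at $\mu$, because the types agree. Lemma 2.1 b) now yields

$$X(\mu)\cap S\cap Q=\emptyset. \tag{2.9}$$

Suppose that a variable $z$ in the bag of $t$ is off at $\lambda$ and on at $\mu$. Then $z\notin Z$, so $z\in Q$. If $z\in W$, then $z\in X(\mu)\setminus X(\lambda)\subset S$, contrary to (2.9).

So $z\in V$, and $z\in Y_0(\mu)$ by Lemma 2.2 b). Choose a path $z=z_0,z_1,\ldots,z_j$ in $\Delta[Y_0(\mu)]$ such that $z_j\in S\cup O$ and no earlier vertex is in $S\cup O$. This path misses $Z$. We show by induction that it stays in $Q$.

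Let $i<j$ and $z_i\in Q$. Since $z_i\in X(\mu)\setminus S$, we have $z_i\in X(\lambda)$. By (2.7), the vertex $z_{i+1}$ lies in $Q$ or in $Y(\lambda)$. In the second case $z_iz_{i+1}$ is a cut edge, so $z_{i+1}\in Y_0(\lambda)$ by Lemma 2.2 b). Its neighbour $z_i\in X(\lambda)$ then lies in $Y_0(\lambda)$ too, although it is off. Hence $z_{i+1}\in Q$.

In particular $z_j\in Q$. Poles are on, so $z_j$ is not a pole, and therefore $z_j\in X(\mu)\cap S\cap Q$. This contradicts (2.9). Exchanging the roles of $\lambda$ and $\mu$, we conclude that the labels of $t$ agree.

The label of $t$ determines the frame edges at $t$. Those which are not gates belong to both $P$ and $P'$, and they lead to further common nodes. Since the fragments are connected, $P=P'$.

By (2.3) and (2.6), the new fragments occurring for $\lambda\in\Gamma'$, including the single edges, form a list of length at most $N_0$. Passing from the frames in $\Gamma$ to the frames in $\Gamma'$ only deletes components, by Lemma 2.2 c). Together with (2.5), this proves the lemma. ■

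### 2.4 The Number of Breakpoints

**Theorem 2.1** If a parametric energy $E$ lives on an $\alpha$-diagram of size $N$ and Euler genus $g$, then

$$p(E)\le N^{O(g+\log N)},$$

where the constant depends only on $\alpha$.

**Proof.** Start with the $N$-block $\Lambda$ and apply Lemma 2.5 for $\lceil\log_2N\rceil$ rounds. We obtain $N^{O(\log N)}$ blocks, each of which is a $\psi$-block with $\psi=1+2c_1(g+1)$.

In such a block $\Gamma$ there are at most $(N_0+1)^\psi$ labelled frames. A labelled frame determines $X(\lambda)\cap W$, and it determines $Y$ up to complementation. By Lemma 2.2 a), these two sets determine $X(\lambda)\cap S(\Gamma)$, and hence $X(\lambda)$. The sets $X(\lambda)$ are distinct, so $|\Gamma|\le2(N_0+1)^\psi=N^{O(g+1)}$. ■

**Theorem 2.2** If $G$ has $n\ge2$ vertices and Euler genus $g$, then every pairwise parametric energy $E$ on $G$ satisfies $p(E)\le n^{O(g+\log n)}$, with an absolute constant.

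**Proof.** Joining the components by bridges, we may assume that $G$ is connected. An embedding of minimum Euler genus is then cellular. Put a new vertex in each face and join it to all corners of that face. This gives a $0$-diagram of size $O(n^2)$ on which $E$ lives, and Theorem 2.1 applies. ■

To treat an arbitrary excluded minor, we recall the notion of a vortex. Let $G_0$ be embedded in a surface. A *vortex of width $\alpha$* is a graph with a path decomposition $B_1,\ldots,B_q$, where $|B_i|\le\alpha$, that meets $G_0$ exactly in distinct vertices $u_i\in B_i$. These vertices lie in the order $u_1,\ldots,u_q$ on the boundary of a disc which is otherwise disjoint from $G_0$. Different vortices are disjoint, and their discs have disjoint interiors.

We use the Robertson-Seymour theorem in the form given by Diestel, Kawarabayashi, Müller and Wollan.

**Theorem 2.3** ([3, 21]). For every graph $H$ there is an integer $\alpha$ such that every graph $G$ with no $H$ minor has a rooted tree decomposition $(V_t)$ with the following properties. For each $t$ there is a set $A_t\subset V_t$ with $|A_t|\le\alpha$ such that:

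a) after the possible addition of edges, $G[V_t]-A_t$ is the union of a graph $G_0$ embedded in a surface of Euler genus at most $\alpha$ and at most $\alpha$ vortices of width $\alpha$;

b) if $t'$ is the parent of $t$, then $V_t\cap V_{t'}\subset A_t$;

c) if $t'$ is a child of $t$, then $(V_t\cap V_{t'})\setminus A_t$ is contained in one set $B_i$ of a vortex, or in a vertex or an edge of $G_0$, or in a triangle of $G_0$ bounding a face which is a disc.

**Theorem 2.4** If $G$ has $n\ge2$ vertices and no $H$ minor, then every pairwise parametric energy $E$ on $G$ satisfies $p(E)\le n^{O(\log^2n)}$, where the constant depends only on $H$.

**Proof.** Let $p_H(n)$ be the largest value of $p(E)$ over such graphs with at most $n$ vertices. Clearly $p_H(1)\le2$.

Take a decomposition as in Theorem 2.3. As in any tree decomposition, there is a $t$ such that every component $G_j$ of $G-V_t$ has at most $n/2$ vertices. The neighbourhood of $G_j$ lies in $V_t\cap V_{t'}$ for a neighbour $t'$ of $t$, and so it has $O(1)$ vertices.

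For an assignment $y$ on this neighbourhood, let $h_j(y,\lambda)$ be the minimum, over the variables of $G_j$, of the sum of the terms involving them. Partial minimization preserves submodularity, so $h_j$ is submodular in $y$. For fixed $y$, it is the optimal value of a pairwise energy on $G_j$ and has at most $p_H(\lfloor n/2\rfloor)$ linear pieces. Hence the parameter interval can be divided into $O(n)\,p_H(\lfloor n/2\rfloor)$ subintervals, on each of which all the functions $h_j(y,\cdot)$ are affine.

Consider one subinterval, and replace the terms involving $G_j$ by $h_j$ for every $j$. Fix the values of the variables in $A_t$ and in all vortices with $q\le3$. There are $O(1)$ ways to do so. The number of linear pieces of a minimum of concave piecewise linear functions is at most the sum of their numbers of pieces. It is therefore enough to treat one of these choices.

We construct a diagram for the remaining energy. For each vortex with $q\ge4$, draw the cycle $u_1\ldots u_q$ along the boundary of its disc, put a pole inside, and join it to all $u_i$. Let $t_i$ be the triangle formed by the pole, $u_i$ and $u_{i+1}$, with indices modulo $q$.

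Put the vertices of the vortex into $W$, using a new copy $u_i'$ in place of each $u_i$, and set $J(w)=\{t_i\mid w\in B_i\}$. Write the terms belonging to the vortex in these variables, and add the submodular terms $\kappa|x_{u_i}-x_{u_i'}|$. For large $\kappa$, the optimal value is unchanged on a compact interval meeting the interiors of all its pieces.

A triangular face of $G_0$ contains none of these discs. Keep the faces that are discs bounded by triangles, and complete the rest of the embedding to a triangulation by adding vertices and edges. This can be done with size $n^{O(1)}$. By parts a)-c) of Theorem 2.3, the energy lives on the resulting $\alpha$-diagram. Theorem 2.1 gives

$$p_H(n)\le n^{O(\log n)}\,p_H(\lfloor n/2\rfloor),$$

and the assertion follows. ■

REMARK **1**. Gajjar and Radhakrishnan [8] constructed planar networks whose parametric minimum cut has $n^{\Omega(\log n)}$ pieces. So for each fixed $g$, Theorem 2.2 is sharp up to the constant in the exponent.

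REMARK **2**. A minor-closed class that does not contain all graphs excludes some $H$, and Theorem 2.4 applies to it. For the class of all graphs the number of pieces can be exponential [2, 17]. This gives the dichotomy stated in the introduction.

## 3 QUASICONVEX MAXIMIZATION PROBLEM

### 3.1 Problem Statement and Global Maximality Condition

We return to problem (1.1). Put $y(x)=(\langle a,x\rangle,\langle b,x\rangle)$ and

$$\Pi=conv\,\{y(x)\mid x\in D\},$$

and let $\nu$ be the number of vertices of $\Pi$.

**Theorem 3.1** A point $z\in D$ solves problem (1.1) if and only if

$$\varphi(y)\le f(z)\quad\text{for every vertex } y \text{ of } \Pi. \tag{3.1}$$

For all $a,b\in R^n$, the number $\nu$ of these inequalities is at most $n^{O(g+\log n)}$ if $G$ has Euler genus $g$. It is at most $n^{O(\log^2n)}$ if $G$ excludes a fixed minor $H$, with a constant depending on $H$.

**Proof.** Necessity holds because every vertex of $\Pi$ is the image of a point of $D$. Sufficiency holds because the set $\{y\mid\varphi(y)\le f(z)\}$ is convex.

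Each vertex of $\Pi$ is the unique minimizer over $\Pi$ of $y_2+\lambda y_1$, or of its negative, for all $\lambda$ in some open interval. Take a compact interval whose interior meets all these intervals. For large $\kappa$, the minimizers of the two pairwise energies

$$\pm\langle b+\lambda a,x\rangle+\kappa\sum_{(u,v)}\max\{x_u-x_v,0\}$$

on this interval belong to $D$. Thus $\nu$ is at most the sum of their numbers of linear pieces, and Theorems 2.2 and 2.4 apply. ■

REMARK **1**. For differentiable $\varphi$, the optimality condition of [5] asks whether

$$\max_{x\in D}\langle f'(u),x-u\rangle\le0$$

at every point $u$ of the level surface $f(u)=f(z)$. Each gradient $f'(u)$ is a linear combination of $a$ and $b$. Hence $\nu$ feasible points, one for each vertex of $\Pi$, contain a solution of every one of these infinitely many linear problems.

REMARK **2**. The planar bound on $\nu$ is sharp up to the constant in the exponent. In (1.2), replace each arc $(u,v)$ by a new vertex $e$ with arcs $(u,e)$ and $(v,e)$, and replace its term by $c_{uv}(\lambda)(x_e-x_v)$. This preserves planarity and turns (1.2) into a parametric linear problem over closed sets with the same optimal value. The examples of [8] then give $\nu=n^{\Omega(\log n)}$.

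REMARK **3**. The corresponding minimization problem behaves differently. If $G$ has no arcs and $\varphi(y)=(y_1-s)^2$, then minimizing $f$ over $D$ contains the subset sum problem and is NP-hard.

**Example 3.1** Let a bipartite graph have colour classes $V_1$ and $V_2$. Complementing the variables of $V_2$ turns the constraints $x_u+x_v\le1$ into constraints $x_u\le x_v$. So Theorem 3.1 also holds for the stable sets of a bipartite graph of Euler genus $g$ or with a fixed excluded minor.

**Example 3.2** Let $f_1$ and $f_2$ be nonnegative functions of the form (1.2) with constant coefficients. Consider the multiplicative problem

$$f_1(x)f_2(x)\longrightarrow\min,\quad x\in\{0,1\}^n.$$

The function $y_1y_2$ is quasiconcave and nondecreasing on the nonnegative quadrant. The minimum is therefore attained at a vertex of

$$conv\,\{(f_1(x),f_2(x))\mid x\in\{0,1\}^n\}+R^2_+.$$

These vertices correspond to the linear pieces of the optimal value of $(1-\lambda)f_1+\lambda f_2$ on $[0,1]$. Their number obeys Theorem 2.2 or Theorem 2.4 when $G$ satisfies the respective assumption. The same argument applies to the mean-risk objective $f_1+\sqrt{f_2}$.

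### 3.2 Algorithm and its Complexity

The vertices of $\Pi$ can be listed by the method of Eisner and Severance [4]. We assume that $a$ and $b$ are rational. In each linear problem below, ties are broken lexicographically in $y(x)$, so that the image of the solution is a vertex of $\Pi$. This amounts to a perturbation of the objective with polynomially many bits.

**Algorithm CLOSED-MAX**

**Input:** A directed graph $G$, rational vectors $a,b$, and a quasiconvex function $\varphi$.
**Output:** A global maximizer of problem (1.1).

**Step 1.** Find points of $D$ whose images $y^1$ and $y^2$ are lexicographically smallest and largest, and record them. If $y^1\ne y^2$, put the pairs $(y^1,y^2)$ and $(y^2,y^1)$ in a queue.

**Step 2.** If the queue is empty, go to Step 3. Otherwise remove a pair $(y,y')$. Let $d$ be the vector obtained by turning $y'-y$ clockwise through a right angle, and solve

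$$\langle d,y(x)\rangle\longrightarrow\max,\quad x\in D.$$

Let $y''$ be the image of the solution. If $\langle d,y''\rangle>\langle d,y\rangle$, record the solution and put $(y,y'')$ and $(y'',y')$ in the queue. Repeat Step 2.

**Step 3.** Output a recorded point with the largest value of $f$. ■

**Theorem 3.2** Algorithm CLOSED-MAX solves problem (1.1) exactly, using at most $2\nu$ linear problems over $D$ and $\nu$ values of $\varphi$. In particular, the number of minimum cut computations is $n^{O(\log n)}$ for planar graphs, $n^{O(g+\log n)}$ for graphs of Euler genus $g$, and $n^{O(\log^2n)}$ for graphs excluding a fixed minor.

**Proof.** The case $\nu=1$ is clear. Otherwise, the vertices of $\Pi$ lying strictly to the right of the line from $y$ to $y'$ are exactly those strictly between $y$ and $y'$ in counterclockwise order. By induction, every unrecorded vertex lies in this position for exactly one pair in the queue.

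Each linear problem in Step 2 either finds a new vertex, which happens $\nu-2$ times, or confirms that two vertices are consecutive, which happens $\nu$ times. When the queue is empty, all vertices have been recorded. Theorem 3.1 gives the optimality of the output and the bounds on $\nu$. Each linear problem is one minimum cut computation [20]. ■

The algorithm needs neither an embedding nor a decomposition of $G$. These enter only in the analysis.

## Conclusion

We have shown that excluding any fixed minor reduces the number of breakpoints of a one-parameter minimum cut from exponential to quasipolynomial. As a consequence, a quasiconvex function of two linear forms can be maximized exactly over the closed sets of such a graph with quasipolynomially many linear problems. For graphs of bounded genus the order $\log n$ of the exponent in the number of breakpoints is optimal. For a general excluded minor, a gap between $\log n$ and $\log^2n$ remains. Our proof does not cover three or more linear forms, because it uses the fact that $m$ convex subsets of a line divide it into only $O(m)$ parts.
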